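\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\trans{^{\rm T}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\wb{\overline}
\def\Z{{\bf Z}}
\def\z{{\bf z}}
\def\G{{\bf G}}
\def\ph{{\boldsymbol{\phi}}}
\def\pr{\hbox{pr}}
\def\var{\hbox{var}}
\def\PP{{\mathbb{P}}}
\def\mS{{\mathcal{S}}}
\def\mR{{\mathcal{R}}}
\def\mP{{\mathcal{P}}}
\def\mH{{\mathcal{H}}}
\def\mF{{\mathcal{F}}}
\def\risk{{\rm Risk}}

\begin{document}
\allowdisplaybreaks

\begin{center}
{\Large\bf Minimax Inference for the Minimal Clinically Important Difference with a Nonparametric Individual Threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The minimal clinically important difference (MCID) varies with the patient's profile. Inference for it has been developed for thresholds that are linear in the profile. In this paper, the threshold is any function of H\"older smoothness $s$ in $d$ covariates, and the score densities need not be continuous in the covariates. We determine the minimax exponent for estimating the mean MCID and the proportion of patients who reach their own MCID. If the densities have smoothness $\ell\geq1$ in the score, the exponent is
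\[
\min\left\{\frac{\ell}{2\ell+1},\ \frac{\ell}{2+1/\ell+d/s},\ \frac sd\right\}.
\]
If they are Lipschitz and satisfy a reflection symmetry at the threshold up to order $\ell\in(1,\infty]$, it is $1/\max\{2+1/\ell,\,3/\ell+d/s\}$. In particular, exact local symmetry permits root-$n$ inference when $s>d/2$ but not when $s<d/2$. With Lipschitz densities alone, the cube-root rate is out of reach for every $s$. The upper bounds come from a correction of the surrogate-loss estimator that proceeds from fine to coarse subgroups. When the first exponent is strictly the smallest, the corrected estimator is asymptotically normal and has a closed-form standard error.
\end{abstract}

\section{Introduction}\label{sec:intro}

A trial with a patient-reported outcome should tell us whether patients improved by an amount that matters to them. The usual yardstick is the minimal clinically important difference (MCID) of \cite{jaeschke}. The same change of score can matter to one patient and not to another, so the yardstick should depend on the patient's clinical profile. This leads to the individual MCID (iMCID).

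The conclusions of a trial, however, are stated for a population. Investigators compare the mean change with the mean iMCID. They also report the responder rate, which is the proportion of patients who reach their own threshold, and they compare these quantities between arms. It is therefore important to know how accurately such summaries can be learned when the form of the iMCID is unknown.

\subsection{What is Known about the Individual MCID}\label{sec:known}

Anchor-based methods define the MCID as the cutoff of the score change that best separates patients who report an improvement from those who do not. \cite{hedayat} and \cite{xu} cast this as a classification problem and fitted nonparametric cutoffs with kernel machines.

Interval estimation has been studied for a linear iMCID. \cite{zhou} assumed that the score densities of the two anchor groups are translates of one symmetric unimodal density. They observed that a surrogate loss of fixed width is then exactly Fisher consistent, and they based root-$n$ intervals on this fact. In their discussion, they named semiparametric and nonparametric thresholds as the more desirable and more difficult goal. Without symmetry, the rate for a linear threshold is $n^{-1/3}$ for the zero-one loss \citep{kim} and $n^{-\ell/(2\ell+1)}$ for smoothed losses when the densities have smoothness $\ell$ \citep{horowitz92,horowitz93}. \cite{feng22} and \cite{feng24} treated estimation and testing for sparse linear thresholds. \cite{liu26} gave other conditions under which a surrogate restores the root-$n$ rate in a linear model.

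The closest results for nonlinear boundaries come from outside the MCID literature. \cite{krief} studied a partially linear binary response model. \cite{qiao} and \cite{chen} obtained the rate $n^{-\ell/(2\ell+1)}$ for integrals over an unknown level set or upper contour set, and \cite{chen} proved that it is optimal. The last two papers require the underlying function to be smooth in all variables jointly, with smoothness large relative to the dimension. \cite{munch} raised the question of minimax rates for the related sublevel probabilities of a treatment effect. These results do not say how much smoothness is necessary or what the rate is below that level. They also lose a main attraction of the linear theory, which allows arbitrary heterogeneity of the score distribution across patients.

\subsection{Our Contribution}\label{sec:contribution}

We keep this heterogeneity and remove linearity. The threshold and the prevalence of reported improvement are smooth in the profile, and nothing else is.

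Firstly, we find the minimax exponent for the mean iMCID and the responder rate, for every dimension, every smoothness $s>0$ of the threshold and every smoothness $\ell\geq1$ in the score. There are three regimes. In the first, the rate is the same as if there were no covariates. In the second, the threshold cannot be located within the width of the surrogate loss. In the third, the threshold varies appreciably between neighboring patients in the sample.

Second, we quantify what the symmetry of \cite{zhou} is worth once linearity is dropped. Without covariates, symmetry of order $\ell$ and smoothness of order $\ell$ give the same rate, because they give the surrogate the same bias. With a nonparametric threshold their exponents differ, and we determine both.

Third, we construct an estimator that attains these exponents. In the first regime it comes with a Wald interval that is valid uniformly over the model. The usual one-step correction divides by the slope of the difference of the two densities. In our model this slope has no regularity in the profile, so it cannot be estimated uniformly consistently. We instead build the correction level by level, using crude slopes on small subgroups and accurate slopes on large ones.

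Several ingredients are borrowed. Iterated bias correction on independent folds follows the theory of higher-order influence functions and cross-fitting \citep{robins,liu17,newey}. The passage between resolutions is inspired by multigrid and multilevel methods \citep{hackbusch,giles}. The lower bounds use priors with matching moments \citep{lepski,cai}; see \cite{aronow} for a recent use of this device with a rough design. That a functional of limited smoothness costs a power of the nonparametric rate is known in Gaussian shift models \citep{nemirovski,koltchinskii}, and our second regime has this form.

Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:alg} describes the estimator, and Section~\ref{sec:theory} states the results. Section~\ref{sec:trial} applies them to two-arm trials, and Section~\ref{sec:disc} lists what remains open. The proofs are in the Appendix.

\section{Method}\label{sec:method}

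\subsection{Problem Formulation}\label{sec:prelim}

Let $X\in\mathbb R$ be the change of score, $Y\in\{-1,1\}$ the answer to the anchor question, and $\Z\in[0,1]^d$ the profile, with density $q$. Write $\pi(\z)=\pr(Y=1\mid\Z=\z)$ and $\mu=2\pi-1$. Let $p_{+,\z}$ and $p_{-,\z}$ be the densities of $X$ given $\Z=\z$ and $Y=\pm1$, and let $p_\z$ be the density of $X$ given $\Z=\z$. Put $g_\z=p_{+,\z}-p_{-,\z}$. The iMCID $\tau(\z)$ is the maximizer over $t$ of Youden's index
\[
\pr(X\geq t\mid Y=1,\Z=\z)+\pr(X<t\mid Y=-1,\Z=\z).
\]
When $\pi$ is constant, this is the definition of \cite{zhou}. We allow $\pi$ to vary and to be unknown. Our targets are the mean iMCID and the responder rate,
\[
\theta_1=E\{\tau(\Z)\},\qquad \theta_2=\pr\{X\geq\tau(\Z)\},
\]
and $\theta$ stands for either one.

For $s>0$, let $\|\cdot\|_{\mH^s}$ be the H\"older norm. It bounds the derivatives up to order $\lceil s\rceil-1$, and the H\"older constant with exponent $s-\lceil s\rceil+1$ of the highest ones. Thus $\mH^1$ consists of bounded Lipschitz functions. Fix constants $c_0,M>0$. We always assume
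\begin{itemize}
\item[(C1)] $c_0\leq q\leq M$, $c_0\leq\pi\leq1-c_0$, $|\tau|\leq1$, $\|\tau\|_{\mH^s}\leq M$ and $\|\pi\|_{\mH^s}\leq M$;
\item[(C2)] for every $\z$, $\|p_{\pm,\z}\|_{\mH^1}\leq M$ and $\{x-\tau(\z)\}g_\z(x)\geq0$ on $\mathbb R$; moreover, for $|x|\leq2$,
\[
p_{\pm,\z}(x)\geq c_0,\qquad \{x-\tau(\z)\}g_\z(x)\geq c_0\{x-\tau(\z)\}^2 .
\]
\end{itemize}
Condition (C2) says that the two densities cross once, at a nonzero angle. It makes $\tau(\z)$ the unique maximizer. We add one of the following conditions:
\begin{itemize}
\item[(S)] Smoothness of order $\ell\in[1,\infty)$: $\|p_{\pm,\z}\|_{\mH^\ell}\leq M$ for every $\z$.
\item[(R)] Reflection symmetry of order $\ell\in(1,\infty]$: for every $\z$ and $|u|<1$,
\[
|g_\z\{\tau(\z)+u\}+g_\z\{\tau(\z)-u\}|\leq M|u|^\ell .
\]
\end{itemize}
The resulting classes of distributions are $\mS_\ell$ and $\mR_\ell$. We use the conventions $1/\infty=0$ and $|u|^\infty=0$ for $|u|<1$. The symmetric location model of \cite{zhou} satisfies (R) with $\ell=\infty$. For $1<\ell\leq2$, (S) implies (R) with a larger constant. No continuity in $\z$ is required of $q$ or $p_{\pm,\z}$. We take $c_0$ sufficiently small and $M$ sufficiently large; this matters only for the lower bounds.

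Let $K$ be an even, infinitely differentiable kernel supported on $[-1/2,1/2]$, with $\int K=1$. Under (S), its moments of orders $1,\ldots,\lceil\ell\rceil-1$ vanish. Under (R), it is nonincreasing on $[0,\infty)$. Put $K_h(u)=K(u/h)/h$, and let $L_h(u)=\int_u^\infty K_h$ be the corresponding surrogate for the zero-one loss. With $m_\z=2\pi(\z)\{1-\pi(\z)\}g_\z$, the conditional surrogate risk $E[|Y-\mu(\z)|L_h\{Y(X-x)\}\mid\Z=\z]$ has derivative in $x$ equal to
\begin{equation}\label{eq:score}
m_{\z,h}(x)=E[\{Y-\mu(\z)\}K_h(X-x)\mid\Z=\z]=(K_h*m_\z)(x).
\end{equation}
Likewise we write $p_{\z,h}=K_h*p_\z$.

Below, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ do not depend on $n$, on $\z$, or on the distribution within the class. The first lemma measures how close the surrogate is to being Fisher consistent.

\begin{lemma}\label{lem:fisher}
In either class, let $0<a\leq1$ and $h=a^{1/\ell}$. Then, for $|x|\leq3/2$,
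\[
|m_{\z,h}\{\tau(\z)\}|\leq Ca,\qquad
\{x-\tau(\z)\}m_{\z,h}(x)\geq c\{x-\tau(\z)\}^2-Ca|x-\tau(\z)| .
\]
In $\mR_\infty$ both bounds hold with $C=0$.
\end{lemma}

The last statement is the counterpart of the exact Fisher consistency found by \cite{zhou}.

\subsection{Algorithm}\label{sec:alg}

We observe $n$ independent copies $(x_j,y_j,\z_j)$ of $(X,Y,\Z)$. Define
\[
\kappa=d/s,\qquad D=2+1/\ell+\kappa,\qquad r=(\log n/n)^{1/D}.
\]
For a fixed integer $J$, split the sample into $J+4$ folds of size $n'=\lfloor n/(J+4)\rfloor$, and let $\PP_l$ be the average over fold $l$.

For $0<a<1$, cut $[0,1]^d$ into equal dyadic cubes of the largest side not exceeding $a^{1/s}$. There are $k\asymp a^{-\kappa}$ cubes. Let $V(a)$ be the space of functions that are polynomials of degree less than $s$ on each cube. For a cube $Q$, let $\ph_Q$ be a basis of these polynomials, extended by zero outside $Q$, with $k\int\ph_Q\ph_Q\trans d\z=I$.

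We begin with a pilot estimator. Let $\wh\mu$ be the least squares fit of $Y$ on $V(r)$ from fold 1, truncated to $[-1,1]$. On each cube $Q$ of $V(r)$, let $\wh\tau$ minimize
\begin{equation}\label{eq:pilot}
\big\|k\,\PP_2[\{Y-\wh\mu(\Z)\}K_h\{X-t(\Z)\}\ph_Q(\Z)]\big\|,\qquad h=r^{1/\ell},
\end{equation}
over the polynomials $t$ with $|t|\leq3/2$ on $Q$ whose coefficients in the basis $\ph_Q$ are multiples of $1/n$. For fixed $s$ and $d$, the number of candidates is polynomial in $n$.

\begin{lemma}\label{lem:pilot}
In either class, $\|\wh\mu-\mu\|_\infty+\|\wh\tau-\tau\|_\infty\leq Cr$ with probability $1-O(n^{-2})$.
\end{lemma}

Put $U=X-\wh\tau(\Z)$ and $\Delta=\tau-\wh\tau$. Let $\Psi=\wh\tau(\Z)$ for $\theta_1$, and $\Psi=1_{\{U\geq0\}}$ for $\theta_2$. The plug-in estimator $\PP_{J+4}\Psi$ has error $O(r)$, and we use it when $\ell=1$. For the rest of this subsection, $\ell>1$ and we aim at an error $\epsilon$ much smaller than $r$.

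To first order, the plug-in estimator misses $\theta$ by $\int\rho\Delta$, where
\[
\rho(\z)=q(\z)\ \text{ for }\theta_1,\qquad \rho(\z)=-q(\z)p_\z\{\wh\tau(\z)\}\ \text{ for }\theta_2 .
\]
The score (\ref{eq:score}) at $\wh\tau$, multiplied by $q$, is approximately $-f\Delta$ for a positive slope $f$. So we need a weight $u$ for which $\int(\rho-fu)\Delta=O(\epsilon)$. This does not require $u$ to be close to $\rho/f$. The part of $\Delta$ that $V(a)$ cannot represent has size $O(a)$, so at that resolution the local moments of $\rho-fu$ need only be $O(\epsilon/a)$. High accuracy is thus needed only on large cubes, which contain enough data for a narrow bandwidth.

Accordingly, let $\gamma=(r/\epsilon)^{1/J}$, $a_i=\epsilon\gamma^i$ and $V_i=V(a_i)$, with $k_i$ cubes. Then $V_0\supset V_1\supset\cdots\supset V_J=V(r)$. Put $\delta=\epsilon^{1/\ell}$ and, for $0\leq i<J$, use the bandwidths
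\begin{equation}\label{eq:bandwidths}
\begin{array}{llll}
\text{under (S):}&\delta_i=a_i^{1/\ell},&h_i=\gamma^{-(i+1)/(\ell-1)},&b_i=h_i;\\[2pt]
\text{under (R):}&\delta_i=\delta,&h_i=\delta,&b_i=\gamma^{-(i+1)}.
\end{array}
\end{equation}
The variables
\[
\xi_i=-\{Y-\wh\mu(\Z)\}K_{h_i}'(U),\qquad
\eta_i=1\ \text{ for }\theta_1,\qquad \eta_i=-K_{b_i}(U)\ \text{ for }\theta_2
\]
serve as noisy measurements of $f/q$ and $\rho/q$. For a random variable $W$, its empirical projection on $V_i$ from fold $l$ is the function
\[
\wh\Pi_{i,l}[W]=\sum_Q k_i\,\ph_Q\trans\,\PP_l\{W\ph_Q(\Z)\},
\]
where the sum runs over the cubes of $V_i$. The procedure is given in Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Fine-to-coarse correction for calculating $\wh\theta$}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input} Accuracy $\epsilon$, number of levels $J$, pilot estimators $\wh\mu$ and $\wh\tau$
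\For{$i=0,\ldots,J-1$}
\State Define the operator $\wh F_i$ on $V_i$ by $\wh F_iv=\wh\Pi_{i,3}[v(\Z)\xi_0]$
\State Compute $u_i=\wh F_i^{-1}\,\wh\Pi_{i,3+i}\big[\eta_i-\sum_{j<i}u_j(\Z)\,\xi_{i-j}\big]$
\EndFor
\State Compute the least squares fit $\wt\mu$ of $Y$ on $V_0$ from fold $J+3$
\State \Return $\wh\theta=\PP_{J+4}\big[\Psi-\{Y-\wt\mu(\Z)\}\sum_{i<J}u_i(\Z)K_{\delta_i}(U)\big]$
\end{algorithmic}
\end{algorithm}

Each $\wh F_i$ is symmetric and block diagonal, with one block of fixed size per cube. If a matrix to be inverted is singular, its inverse is replaced by zero.

The standard error involves only level zero. The quantity $\PP_{J+4}\{\wt\mu(\Z)u_0(\Z)K_\delta(U)\}$ is linear in the responses $y_j$ of fold $J+3$; let $\wh w_j$ be the coefficient of $y_j$. Define
\begin{equation}\label{eq:se}
\wh\sigma^2=\frac1{n'}\,\wh{\var}\big[\Psi-\{Y-\wh\mu(\Z)\}u_0(\Z)K_\delta(U)\big]+\sum_j\wh w_j^2\{1-\wh\mu(\z_j)^2\},
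\end{equation}
where $\wh{\var}$ is the sample variance over fold $J+4$.

\subsection{Theory}\label{sec:theory}

For a class $\mP$, let $\risk_n(\mP)=\inf_{\wt\theta}\sup_{P\in\mP}E_P|\wt\theta-\theta|$, where the infimum is over all estimators. Define
\[
e_1=\frac1{2+1/\ell},\qquad e_2=\frac{\ell}{2+1/\ell+d/s},\qquad e_3=\frac sd,\qquad e_4=\frac1{3/\ell+d/s},
\]
and
\[
e^*=\min(e_1,e_2,e_3)\ \text{ for }\mS_\ell,\qquad e^*=\min(e_1,e_4)\ \text{ for }\mR_\ell .
\]
The exponent $e_1$ is strictly smaller than its competitors exactly when
\begin{itemize}
\item[(C3)] for $\mS_\ell$: $\ell>1$ and $\dfrac sd>\dfrac{\ell}{(2\ell+1)\min(1,\ell-1)}$; \qquad for $\mR_\ell$: $\dfrac sd>\dfrac1{2-2/\ell}$.
\end{itemize}
Our main result is the following.

\begin{theorem}\label{thm:minimax}
Let $\mP$ be $\mS_\ell$ or $\mR_\ell$, and let $\theta$ be the mean iMCID or the responder rate. For all $d\geq1$ and $s>0$,
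\[
\risk_n(\mP)=n^{-e^*+o(1)} .
\]
Moreover:
\begin{enumerate}
\item[(i)] under (C3), $\risk_n(\mP)\asymp n^{-e_1}$;
\item[(ii)] if $\mP=\mS_\ell$ and $e_2<\min(e_1,e_3)$, then
$n^{-e_2}(\log n)^{-C}\lesssim\risk_n(\mP)\lesssim(\log n/n)^{e_2}$.
\end{enumerate}
The lower bounds hold even if $q\equiv1$ and $\pi\equiv1/2$ are known. They also hold for the largest expected length of any interval with coverage $1-\alpha$ over $\mP$, where $\alpha<1/2$.
\end{theorem}

For $\ell>1$, the upper bounds are attained by Algorithm~\ref{alg:main}, with its output truncated to $[-1,1]$. We take $J$ to be a large constant and choose
\begin{equation}\label{eq:eps}
\epsilon=n^{-e_1}\ \text{ in case (i)},\qquad \epsilon=r^\ell\ \text{ in case (ii)},\qquad
\epsilon=n^{-e}\ \text{ for any }e\in(1/D,e^*)\ \text{ in general}.
\end{equation}

The second regime has a simple interpretation. The covariate-free rate needs a surrogate of width $n^{-1/(2\ell+1)}$, and $e_2<e_1$ says that the error $n^{-1/D}$ in locating the threshold exceeds this width. Case (ii) occurs only for $\ell<2$, and for $\ell=1$ it covers every $s$ and $d$. Hence, for Lipschitz densities, averaging over patients improves on the uniform rate of Lemma~\ref{lem:pilot} by at most a logarithmic factor. This barrier is not caused by roughness in $\z$: the densities in its proof are bounded in $\mH^s$ as functions of $\z$.

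The next result quantifies the uncertainty of the estimator. We write $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{thm:normal}
Let $\mP$ be $\mS_\ell$ or $\mR_\ell$, and assume (C3). Take $\epsilon=n^{-e_1}/t_n$, where $t_n\to\infty$ and $t_n=n^{o(1)}$, and let $J$ be a sufficiently large constant. Then
\[
\sup_{P\in\mP}\ \sup_x\big|\pr_P\{(\wh\theta-\theta)/\wh\sigma\leq x\}-\Phi(x)\big|\to0 .
\]
Also, $\wh\sigma\asymp n^{-e_1}t_n^{1/(2\ell)}$ with probability tending to one, uniformly over $\mP$.
\end{theorem}

Since $t_n$ may diverge arbitrarily slowly, the Wald interval is within an arbitrarily slowly growing factor of the optimal length. In $\mR_\infty$ with $s>d/2$, its length is of exact order $n^{-1/2}$. The value of $s$ need not be known; any lower bound on $s$ that satisfies (C3) may be used in the algorithm.

\section{Implications for Randomized Trials}\label{sec:trial}

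Suppose a trial has two independent arms, and use superscripts $(0)$ and $(1)$ for quantities computed within each arm.

\begin{corollary}\label{cor:trial}
If both arms satisfy the conditions of Theorem~\ref{thm:normal} and both sample sizes diverge, then
\[
\wh\theta^{(1)}-\wh\theta^{(0)}\pm\Phi^{-1}(1-\alpha/2)\big\{(\wh\sigma^{(1)})^2+(\wh\sigma^{(0)})^2\big\}^{1/2}
\]
covers $\theta^{(1)}-\theta^{(0)}$ with probability tending to $1-\alpha$, uniformly over the model.
\end{corollary}

This gives nonparametric versions of two comparisons that \cite{zhou} made for the ChAMP knee surgery trial. For $\theta_2$, it compares responder rates while accounting for the estimation of the thresholds. For $\theta_1$, it estimates the average effect of treatment on the iMCID. That effect equals the treatment coefficient whenever the two threshold functions differ by a constant. Table~\ref{tab:rates} lists the conditions in four cases. With two continuous covariates, such as age and body mass index, a Lipschitz threshold and prevalence already suffice for the rate $n^{-2/5}$ in $\mS_2$.

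\begin{table}[ht]
\centering
\caption{Special cases of Theorem~\ref{thm:minimax}.}\label{tab:rates}
\begin{tabular}{lccc}
\hline\hline
Class & Covariate-free rate & Attained if & Exponent otherwise\\
\hline
Lipschitz densities, $\mS_1$ & $n^{-1/3}$ & never & $s/(3s+d)$\\
Second-order symmetry, $\mR_2$ & $n^{-2/5}$ & $s>d$ & $2s/(3s+2d)$\\
Second-order smoothness, $\mS_2$ & $n^{-2/5}$ & $s>2d/5$ & $s/d$\\
Exact local symmetry, $\mR_\infty$ & $n^{-1/2}$ & $s>d/2$ & $s/d$\\
\hline\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

We have determined how fast the mean iMCID and the responder rate can be learned when the threshold is nonparametric. Under (C3), dropping linearity does not change the rate, and Wald inference remains available. Strictly below that boundary, every procedure loses a power of $n$.

Some questions remain. Outside (C3), our bounds match in the exponent but not in the logarithmic or subpolynomial factors. In particular, we do not decide whether $n^{-e_1}$ is attained exactly on the boundary of (C3). The lower bounds concern the classes defined here. Faster rates may be possible in submodels, for example when the treatment shifts the threshold by a constant, or when the densities are globally symmetric with a common shape. Finally, this study is theoretical. We have not optimized constants, and we report no simulations or data analysis. A practical version would need a more economical use of the folds and a data-driven choice of bandwidths.

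\section*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $n$ is large. We use the following standard facts about $V(a)$. The vectors $\ph_Q$ are uniformly bounded. On each cube, the sup norm of a polynomial is equivalent to the Euclidean norm of its coefficients. The $L_2(d\z)$ projection on $V(a)$ is bounded in the sup norm, and it approximates $\tau$ and $\mu$ within $Ca$. We write $\Pi_i$ for the projection on $V_i$.

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
By (C2), $m_\z\{\tau(\z)\}=0$. Under (S), $\|m_{\z,h}-m_\z\|_\infty\lesssim h^\ell=a$, and both claims follow from (C1) and (C2).

Under (R), write $\wb m(u)=m_\z\{\tau(\z)+u\}$ and $t=x-\tau(\z)$. For $t\geq0$,
\[
m_{\z,h}(x)=\int_0^\infty\{K_h(u-t)-K_h(u+t)\}\wb m(u)\,du+\int_0^\infty K_h(u+t)\{\wb m(u)+\wb m(-u)\}\,du .
\]
The second integral involves only $u\leq h/2$. It is therefore $O(a)$, and it vanishes if $\ell=\infty$. In the first integral the difference of kernels is nonnegative. On its support $\tau(\z)+u\leq2$, so $\wb m(u)\geq cu$. Since
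\[
\int_0^\infty\{K_h(u-t)-K_h(u+t)\}\,u\,du=t,
\]
the first integral is at least $ct$. It is zero when $t=0$. For $t<0$, apply the same argument to $-\wb m(-u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Consider least squares on $V(a)$ from fold $l$, where $n/k$ exceeds a positive power of $n$. By Bernstein's inequality, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:gram}
\text{all matrices }\ \G_Q=k\,\PP_l(\ph_Q\ph_Q\trans)\ \text{ have eigenvalues in }[c,C].
\end{equation}
On this event each cube contains at most $Cn/k$ points of the fold. The fit, which equals $\ph_Q\trans\G_Q^{-1}k\,\PP_l(\ph_QY)$ on $Q$, is then a linear smoother that is bounded in the sup norm and reproduces $V(a)$. Given the covariates, its bias is $O(a)$. By Hoeffding's inequality, its stochastic error is $O\{(k\log n/n)^{1/2}\}$ uniformly, with probability $1-O(n^{-2})$. For $a=r$ we have $k\log n/n\asymp r^{2+1/\ell}$, which gives the bound for $\wh\mu$.

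Now condition on such a $\wh\mu$. The summands in (\ref{eq:pilot}), including the factor $k$, are $O(k/h)$ and have variance $O(k/h)$. Also $k\log n/(nh)\asymp r^2$. Apply Bernstein's inequality with a union bound over cubes and candidates. With probability $1-O(n^{-2})$, every vector in (\ref{eq:pilot}) is within $Cr$ of
\[
{\bf S}_Q(t)=k\int q(\z)\,m_{\z,h}\{t(\z)\}\,\ph_Q(\z)\,d\z .
\]
Here replacing $\wh\mu$ by $\mu$ costs $O(r)$, because $p_{\z,h}$ is bounded.

Some candidate $t^*$ satisfies $|t^*-\tau|\lesssim r$ on $Q$. Since $m_{\z,h}$ is Lipschitz, Lemma~\ref{lem:fisher} gives $|m_{\z,h}(x)|\lesssim r+|x-\tau(\z)|$. Hence $\|{\bf S}_Q(t^*)\|\lesssim r$, and so $\|{\bf S}_Q(\wh\tau)\|\lesssim r$. Put $v=\wh\tau-t^*$ and $\|v\|_Q^2=k\int_Qv^2$. Lemma~\ref{lem:fisher} and the preceding bound on $|m_{\z,h}|$ yield $v\,m_{\z,h}(\wh\tau)\geq cv^2-Cr^2$ on $Q$. Taking the inner product of ${\bf S}_Q(\wh\tau)$ with the coefficient vector of $v$, we obtain
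\[
c\|v\|_Q^2-Cr^2\leq Cr\|v\|_Q .
\]
Thus $\|v\|_Q\lesssim r$, and the same bound holds in the sup norm.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:minimax}]
If $\ell=1$, then $e^*=e_2=1/D$, and Lemma~\ref{lem:pilot} shows that the plug-in estimator has risk $O(r)$. Let $\ell>1$. Steps 1--5 apply to each choice of $\epsilon$ in (\ref{eq:eps}), and also to the choice in Theorem~\ref{thm:normal}.

\emph{Step 1: relations among the tuning parameters.}
In every case $\epsilon=n^{-e+o(1)}$ with $1/D<e\leq e_1$ and $e\kappa<1$. Under (R), $e<e_4$. Under (S), $r^\ell\leq\epsilon$ and $e\leq e_2$, and at least one of the inequalities $e\leq e_1$, $e\leq e_2$ is strict. Call a sequence \emph{small} if it is bounded by a negative power of $n$. Then $\epsilon/r$ and $1/\gamma$ are small, while $\gamma\leq n^{1/J}$. Since $De=e/e_1+e\kappa<2$,
\begin{equation}\label{eq:basic}
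r^2\leq\epsilon,\qquad\text{and also}\qquad (n\delta\epsilon^2)^{-1}=n^{e/e_1-1+o(1)}\leq n^{o(1)} .
\end{equation}
Put $N_i=n/k_i\asymp na_i^\kappa$ and $\Lambda_i=h_i^{-3}+b_i^{-1}$. Both are nondecreasing in $i$. We claim that, for $J$ large enough,
\begin{gather}
N_0h_0^3\geq\gamma^4,\qquad N_0b_0\geq\gamma^3,\label{eq:A}\\
(1+\Lambda_j/N_j)\,h_{i-j}^{-3}\lesssim\Lambda_i\qquad(0\leq j<i<J),\label{eq:B}\\
\frac{\gamma^{-2i}}{n\delta_i}+\frac{\Lambda_i}{N_i\,n\delta_i}+\frac{r^2\Lambda_i}{n}=o(\epsilon^2)\qquad(1\leq i<J).\label{eq:C}
\end{gather}
The first bound in (\ref{eq:A}) follows from $e\kappa<1$ under (S), and from $e<e_4$ under (R). The second follows from the first. The first term of (\ref{eq:C}) is handled by (\ref{eq:basic}), since $\delta_i\geq\delta$.

Under (S), let $\beta=3/(\ell-1)$, so that $\Lambda_i\asymp\gamma^{\beta(i+1)}\leq(r/\epsilon)^\beta$. By (\ref{eq:A}), $\Lambda_j/N_j\lesssim\gamma^{\beta j}$, which gives (\ref{eq:B}). The sequence $A_n=(r/\epsilon)^{2+\beta}/n$ is small, because
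\[
\Big(e-\frac1D\Big)\frac{2\ell+1}{\ell-1}\leq\Big(e-\frac e\ell\Big)\frac{2\ell+1}{\ell-1}=\frac e{e_1}\leq1
\]
with at least one strict inequality. The third term of (\ref{eq:C}) is $O(A_n\epsilon^2)$. The second term, divided by $\epsilon^2$, has order
\[
\gamma^\beta\,\frac{(a_i/\epsilon)^{2+\beta}}{n^2a_i^D}.
\]
This is a power function of $a_i\in[\epsilon,r]$, so it is largest at an endpoint. It is therefore at most $\gamma^\beta\max\{n^{De-2+o(1)},A_n\}$, which is small for large $J$.

Under (R), write $x=1/\ell<1$. Then $D=(2-2x)+1/e_4$, so $De\leq(4-x)/(2+x)$. Since $3(2+x)-(1+2x)(4-x)=2(1-x)^2>0$, we have $(1+2x)e<3/D$, and hence
\begin{equation}\label{eq:cubic}
r^3\leq\epsilon\delta^2 .
\end{equation}
Next, $\Lambda_i/N_i\lesssim(N_0\delta^3)^{-1}+\gamma a_i^{1-\kappa}/(n\epsilon)$. The last term is $O(\gamma/N_0)$ at $a_i=\epsilon$, and at most $\gamma r^3/\epsilon\leq\gamma r$ at $a_i=r$. So $\Lambda_i/N_i$ is small for large $J$. This gives (\ref{eq:B}) and, with (\ref{eq:basic}), handles the second term of (\ref{eq:C}). By (\ref{eq:basic}) and (\ref{eq:cubic}), the third term is at most
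\[
(n\delta)^{-1}(r^2/\delta^2+r^3/\epsilon)\leq(n\delta)^{-1}(\epsilon/r+r)=o(\epsilon^2).
\]

\emph{Step 2: linearization.}
Condition on pilot estimators that satisfy the bound of Lemma~\ref{lem:pilot}. We show that there is a function $f$, with $c\leq f\leq C$, such that for $0\leq i<J$ and all $\z$,
\begin{gather}
\big|q(\z)\,m_{\z,\delta_i}\{\wh\tau(\z)\}+f(\z)\Delta(\z)\big|\lesssim a_i,\label{eq:L1}\\
|q(\z)E(\xi_i\mid\z)-f(\z)|+|q(\z)E(\eta_i\mid\z)-\rho(\z)|\lesssim\gamma^{-i-1}.\label{eq:L2}
\end{gather}
We drop the argument $\z$ from $\tau$ and $\wh\tau$. The bound for $\eta_i$ is the usual kernel bias: it is $O(b_i^\ell)$ under (S) and $O(b_i)$ under (R). Also,
\[
E(\xi_i\mid\z)=m_{\z,h_i}'(\wh\tau)+(\mu-\wh\mu)\,p_{\z,h_i}'(\wh\tau).
\]
The last term is $O(r)$ because $p_\z$ is Lipschitz, and $r\leq\epsilon/r=\gamma^{-J}$.

Under (S), take $f=q\,m_\z'(\wh\tau)$. By (C2), $m_\z'(\tau)\geq c$, and $m_\z'$ is H\"older continuous, so $f\asymp1$. Taylor's theorem gives
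\[
0=m_\z(\tau)=m_\z(\wh\tau)+m_\z'(\wh\tau)\Delta+O(r^{\min(\ell,2)}),
\]
and the remainder is $O(\epsilon)$. The kernel biases of $m_{\z,\delta_i}$ and $m_{\z,h_i}'$ are $O(a_i)$ and $O(h_i^{\ell-1})$. This proves (\ref{eq:L1}) and (\ref{eq:L2}).

Under (R), take $f=q\,m_{\z,\delta}'(\wh\tau)$, so that (\ref{eq:L2}) holds. Since $K$ and $K''$ are even, (R) gives $|m_{\z,\delta}(\tau)|\lesssim\epsilon$ and $|m_{\z,\delta}''(\tau)|\lesssim\epsilon/\delta^2$. Since $m_\z$ is Lipschitz, $|m_{\z,\delta}'''|\lesssim\delta^{-2}$. Hence $|m_{\z,\delta}''|\lesssim r/\delta^2$ between $\wh\tau$ and $\tau$. Taylor's theorem bounds the left side of (\ref{eq:L1}) by $C(\epsilon+r^3/\delta^2)$, which is $O(\epsilon)$ by (\ref{eq:cubic}). Finally, $-uK_\delta'(u)\geq0$, so (C2) gives
\[
m_{\z,\delta}'(\tau)=-\int K_\delta'(u)\,m_\z(\tau+u)\,du\geq-c\int uK_\delta'(u)\,du=c .
\]
As $|m_{\z,\delta}'(\wh\tau)-m_{\z,\delta}'(\tau)|\lesssim r^2/\delta^2\leq\epsilon/r$, again $f\asymp1$.

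In both classes, since $p_\z$ is bounded and Lipschitz and $r^2\leq\epsilon$,
\begin{equation}\label{eq:L3}
E(\xi_i^2\mid\z)\lesssim h_i^{-3},\qquad E(\eta_i^2\mid\z)\lesssim b_i^{-1},\qquad
\theta=E\Psi+\int\rho\Delta+O(\epsilon).
\end{equation}

\emph{Step 3: the preliminary event.}
Let $\mF$ be generated by folds 1--3 and the covariates of fold $J+3$. Define $F_iv=\Pi_i(fv)$ on $V_i$. Its blocks $k_i\int f\ph_Q\ph_Q\trans$ have eigenvalues in $[c,C]$. By (\ref{eq:L2}), the entries of $\wh F_i$ have bias $O(1/\gamma)$. They are averages of terms of size $O(k_ih_0^{-2})$ and variance $O(k_ih_0^{-3})$. The coefficients of $\wh\Pi_{0,3}[\eta_0]$ also have bias $O(1/\gamma)$, and are averages of terms with size and variance $O(k_0/b_0)$. By Bernstein's inequality and (\ref{eq:A}), with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:solver}
\|\wh F_i^{-1}\|\lesssim1,\qquad\|I-F_i\wh F_i^{-1}\|\lesssim\gamma^{-1},\qquad
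\|\wh\Pi_{0,3}[\eta_0]-\Pi_0\rho\|_\infty\lesssim\gamma^{-1}.
\end{equation}
The operator bounds hold block by block, hence in both $L_2$ and $L_\infty$.

We now work on the event in $\mF$ where Lemma~\ref{lem:pilot}, (\ref{eq:solver}), and (\ref{eq:gram}) for fold $J+3$ all hold. Its probability is $1-O(n^{-2})$. All means and variances below are conditional on $\mF$; in particular, $u_0$ is fixed. With $\wb\mu=E\wt\mu$, for every fixed $v\in L_2$,
\begin{equation}\label{eq:mu}
\|\wt\mu\|_\infty\lesssim1,\qquad\|\wb\mu-\mu\|_\infty\lesssim\epsilon,\qquad\var\Big(\int\wt\mu v\Big)\lesssim\|v\|_2^2/n .
\end{equation}
The first two bounds were shown after (\ref{eq:gram}). For the third, the coefficient vectors on different cubes are independent, with covariance at most $(k_0/n')\G_Q^{-1}$, and Bessel's inequality applies.

\emph{Step 4: the weights.}
Let $\wb u_i=Eu_i$, $\rho_{-1}=\rho$ and $\rho_i=\rho-f\sum_{j\leq i}\wb u_j$. We first prove by induction that
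\begin{equation}\label{eq:mean}
\|\wb u_i\|_\infty\lesssim\gamma^{-i},\qquad\|\Pi_i\rho_i\|_\infty\lesssim\gamma^{-i-1}.
\end{equation}
We have
\[
\wb u_i=\wh F_i^{-1}(\Pi_i\rho_{i-1}+R_i),\qquad R_i\in V_i,\quad\|R_i\|_\infty\lesssim\gamma^{-i-1}.
\]
For $i=0$ this is (\ref{eq:solver}). For $i\geq1$, fold $3+i$ is independent of $u_0,\ldots,u_{i-1}$. So (\ref{eq:L2}) and the induction hypothesis bound $R_i$ by a constant times $\gamma^{-i-1}+\sum_{j<i}\gamma^{-j}\gamma^{-(i-j)-1}$. Next, $\|\Pi_i\rho_{i-1}\|_\infty\lesssim\gamma^{-i}$. This is clear for $i=0$, and for $i\geq1$ it follows from $\Pi_i=\Pi_i\Pi_{i-1}$. The first bound in (\ref{eq:mean}) follows. The second follows from (\ref{eq:solver}) and
\[
\Pi_i\rho_i=(I-F_i\wh F_i^{-1})\,\Pi_i\rho_{i-1}-F_i\wh F_i^{-1}R_i .
\]

We next prove, again by induction, that for every fixed $v\in L_2$,
\begin{equation}\label{eq:var}
\var\Big(\int u_iv\Big)\lesssim\frac{\Lambda_i}{n}\|v\|_2^2,\qquad
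\sup_\z Eu_i(\z)^2\lesssim\gamma^{-2i}+\frac{\Lambda_i}{N_i}.
\end{equation}
The second bound follows from the first and (\ref{eq:mean}). Indeed, for $\z\in Q$ we have $u_i(\z)=\int u_iv$ with $v=k_i\ph_Q(\z)\trans\ph_Q$, and $\|v\|_2^2\lesssim k_i$. The first bound is trivial for $i=0$. For $i\geq1$, put $\wt v=\wh F_i^{-1}\Pi_iv$, so that $\|\wt v\|_2\lesssim\|v\|_2$. By the symmetry of $\wh F_i$,
\[
\int u_iv=\PP_{3+i}\Big[\wt v(\Z)\Big\{\eta_i-\sum_{j<i}u_j(\Z)\xi_{i-j}\Big\}\Big].
\]
Condition further on $u_0,\ldots,u_{i-1}$. By (\ref{eq:L3}), the induction hypothesis and (\ref{eq:B}), the expected conditional variance is at most
\[
\frac Cn\|v\|_2^2\Big\{b_i^{-1}+\sum_{j<i}\Big(1+\frac{\Lambda_j}{N_j}\Big)h_{i-j}^{-3}\Big\}\lesssim\frac{\Lambda_i}n\|v\|_2^2 .
\]
The conditional mean is a constant minus $\sum_{j<i}\int u_j\,\wt v\,qE(\xi_{i-j}\mid\z)\,d\z$. The functions $qE(\xi_{i-j}\mid\z)$ are bounded, so its variance is $O(\sum_{j<i}\Lambda_j\|v\|_2^2/n)$ by induction. This proves (\ref{eq:var}).

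\emph{Step 5: bias and variance of the estimator.}
Write $\wh\theta=\PP_{J+4}\Psi+\sum_{i<J}T_i$, where
\[
T_i=-\PP_{J+4}[\{Y-\wt\mu(\Z)\}u_i(\Z)K_{\delta_i}(U)].
\]
The weights, $\wt\mu$ and the last fold are independent. Hence $ET_i=\int\wb u_iH_i$, where, by (\ref{eq:L1}) and (\ref{eq:mu}),
\[
H_i=-q\{m_{\z,\delta_i}(\wh\tau)+(\mu-\wb\mu)\,p_{\z,\delta_i}(\wh\tau)\}=f\Delta+O(a_i).
\]
Since $\gamma^{-i}a_i=\epsilon$, (\ref{eq:L3}) and (\ref{eq:mean}) give $\theta-E\wh\theta=\int\rho_{J-1}\Delta+O(\epsilon)$. Decompose
\[
\Delta=(\Delta-\Pi_0\Delta)+\sum_{i<J}\Delta_i,\qquad
\Delta_i=(\Pi_i-\Pi_{i+1})\Delta\ \ (i<J-1),\qquad\Delta_{J-1}=\Pi_{J-1}\Delta .
\]
Because $\wh\tau\in V_J$, we have $\Delta-\Pi_i\Delta=\tau-\Pi_i\tau=O(a_i)$. Also $\|\Delta\|_\infty\lesssim a_J$. So the first piece is $O(\epsilon)$, and $\Delta_i\in V_i$ with $\|\Delta_i\|_\infty\lesssim a_{i+1}$. By (\ref{eq:mean}), $\rho_{J-1}$ is bounded and
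\[
\Pi_i\rho_{J-1}=\Pi_i\rho_i-\sum_{j>i}\Pi_i(f\wb u_j)=O(\gamma^{-i-1}).
\]
Therefore $|\int\rho_{J-1}\Delta_i|\lesssim\gamma^{-i-1}a_{i+1}=\epsilon$, and
\begin{equation}\label{eq:bias}
|E\wh\theta-\theta|\lesssim\epsilon .
\end{equation}

For the variance of $T_i$, integrate out the last fold, then $\wt\mu$, then $u_i$. The first stage contributes $O\{E\|u_i\|_2^2/(n\delta_i)\}$. The second contributes $O(E\|u_i\|_2^2/n)$, by (\ref{eq:mu}). The third contributes $\var(\int u_iH_i)\lesssim r^2\Lambda_i/n$, by (\ref{eq:var}), and it is absent for $i=0$. With (\ref{eq:var}) and (\ref{eq:C}), this gives
\begin{equation}\label{eq:variance}
\var(\PP_{J+4}\Psi+T_0)\lesssim(n\delta)^{-1},\qquad\var(T_i)=o(\epsilon^2)\quad(i\geq1).
\end{equation}

For the choices in (\ref{eq:eps}), $\epsilon\geq n^{-e_1}$, and so $(n\delta)^{-1}\leq\epsilon^2$. The truncated estimator thus has risk $O(\epsilon)+O(n^{-2})$.
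\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax}]
Take $q\equiv1$ and $\pi\equiv1/2$. Let $p_0$ be a smooth, even, compactly supported density equal to $1/10$ on $[-4,4]$. Let $G$ be a smooth odd function supported on $[-4,4]$, with $|G|\leq4$, $xG(x)\geq0$, and $G(x)=x$ on $[-3,3]$. Consider
\begin{equation}\label{eq:family}
p_{\pm,\z}=p_0\pm(G+W_\z)/100,
\end{equation}
where $W_\z$ is supported on $[-3,3]$, $\int W_\z\,dx=0$ and $\|W_\z\|_{\mH^1}\leq1/2$. These are densities, and they are at least $1/20$ on $[-4,4]$. The function $G+W_\z$ has slope at least $1/2$ on $[-3,3]$ and has a unique zero $\tau(\z)$ there, with $|\tau(\z)|\leq1/2$. So (C2) holds. Also $p_\z=p_0$, whence $\theta_2=1/2-\theta_1/10$. It suffices to treat $\theta_1=\int\tau$.

We use the following reduction. Suppose that two priors give laws of the sample with total variation distance at most $\varpi$. Suppose also that, with probability $1-o(1)$, $\theta\leq\theta^*-\Theta$ under one prior and $\theta\geq\theta^*+\Theta$ under the other. Comparing an estimator with $\theta^*$ gives a test, so $\risk_n\geq\Theta\{1-\varpi-o(1)\}/2$. An interval with coverage $1-\alpha$ meets both half-lines with probability at least $1-2\alpha-\varpi-o(1)$ under either law. For sufficiently small $\varpi$, both the risk and the expected length are therefore at least $c\Theta$.

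Cut $[0,1]^d$ into $k$ equal cubes. For an integer $\nu\geq2$, the \emph{even} and \emph{odd} priors draw $\lambda_1,\ldots,\lambda_k$ independently, with $\nu\lambda_j$ distributed as Binomial$(\nu,1/2)$ conditioned to be even or odd. For any function $F$,
\begin{equation}\label{eq:parity}
E_{\rm even}F(\lambda_j)-E_{\rm odd}F(\lambda_j)=2^{1-\nu}\sum_{i=0}^\nu(-1)^i\binom\nu iF(i/\nu).
\end{equation}
This is a finite difference of order $\nu$, so the two priors share their first $\nu-1$ moments. We need the following bound.

\begin{lemma}\label{lem:mix}
In (\ref{eq:family}), suppose that $W_\z=A_\z+\lambda_jB_\z$ on cube $j$ is admissible for all $\lambda_j\in[0,1]$, and that $\int B_\z^2dx\leq\omega$. Then the laws of the sample under the even and odd priors have total variation distance at most
\[
k\Big\{\sum_{i\geq\nu}\frac{(n\omega/k)^i}{i!}\Big\}^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
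Condition on the cube to which each observation belongs. The law of these labels does not depend on the $\lambda_j$, and given the labels the cubes are independent. Let cube $j$ contain $n_j$ observations. Relative to $\lambda_j=0$, one observation has likelihood $1+\lambda_j\Gamma$, where $E\Gamma=0$ and $E\Gamma^2\leq\omega$. The difference of the two mixture likelihoods on this cube is
\[
\sum_{I\subset\{1,\ldots,n_j\}}\big(E_{\rm even}\lambda_j^{|I|}-E_{\rm odd}\lambda_j^{|I|}\big)\prod_{l\in I}\Gamma_l .
\]
The products are orthogonal, so the second moment of this difference is at most $\sum_{i\geq\nu}\binom{n_j}i\omega^i$. The square root of this quantity bounds the distance on cube $j$. Sum over the cubes, and use Jensen's inequality together with $E\binom{n_j}i\leq(n/k)^i/i!$.
\end{proof}

Fix a smooth even function $\psi$ supported on $[-3,3]$, with $\psi=1$ on $[-2,2]$ and $\int\psi=0$. Fix a smooth function $\varphi$ with compact support in $(0,1)^d$, with $0\leq\varphi\leq1$ and $\varphi=1$ on a set of volume at least $3/4$. Let $\varphi_j$ be its copy rescaled to cube $j$. Below, $c_1>0$ is a sufficiently small constant.

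\emph{The exponent $e_1$.}
Let $a=n^{-e_1}$ and $h=a^{1/\ell}$. Compare $W_\z=0$ with $W_\z(x)=-c_1a\psi(x/h)$. The thresholds are $0$ and $c_1a$. For finite $\ell$, $\|W_\z\|_{\mH^\ell}\lesssim c_1$, so (S) holds. For (R), note that $G+W_\z$ is linear on $[-2h,2h]$. Hence the left side of (R) vanishes for $|u|\leq h$. For $h<|u|<1$, a range that is empty if $\ell=\infty$, it is $O(c_1a)=O(c_1|u|^\ell)$. The Kullback--Leibler divergence between the two samples is $O(nc_1^2a^2h)=O(c_1^2)$. The reduction gives $\risk_n\gtrsim n^{-e_1}$ in both classes.

\emph{The exponents $e_3$ and $e_4$.}
Let $a=n^{-e}$. For $\mS_\ell$, take any $e>e_3$ and $h=1$. For $\mR_\ell$, take any $e>e_4$ and $h=a^{1/\ell}$. Use the cubes of $V(a)$, and on cube $j$ put
\[
W_\z(x)=c_1\{\lambda_jx-a\varphi_j(\z)\}\,\psi(x/h),\qquad\text{so that}\qquad
\tau(\z)=\frac{c_1a\varphi_j(\z)}{1+c_1\lambda_j}.
\]
Since $a\leq h$, we have $\|W_\z\|_{\mH^1}\lesssim c_1$. Also $\|\tau\|_{\mH^s}\lesssim c_1$. When $h=1$, (S) is clear. For (R), the function $G+W_\z$ is again linear on $[-2h,2h]$, which handles $|u|\leq h$. It is also within $O(c_1a)$ of an odd Lipschitz function, and $|\tau|\leq c_1a$. So for $h<|u|<1$ the left side of (R) is $O(c_1a)=O(c_1|u|^\ell)$.

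Lemma~\ref{lem:mix} applies with $\omega\asymp h^3$. By the choice of $e$, $n\omega/k\asymp na^\kappa h^3$ is a negative power of $n$. Hence the distance tends to zero for a large fixed $\nu$. The $\nu$th derivative of $F(\lambda)=1/(1+c_1\lambda)$ never vanishes, so (\ref{eq:parity}) is a nonzero constant. The two prior means of $\theta_1$ therefore differ by at least $ca$, while its prior standard deviations are $O(a/\sqrt k)=o(a)$. By Chebyshev's inequality and the reduction, $\risk_n\gtrsim n^{-e}$.

\emph{The exponent $e_2$.}
Consider $\mS_\ell$. If $\kappa\leq2(\ell-1)$, then $D\leq2\ell+1$ and $e_2\geq e_1$, so there is nothing more to prove. Assume $\kappa>2(\ell-1)$. Let $\nu=\lceil\log n\rceil$ and $\wb s=\lceil s\rceil$, and define
\[
a=(n\nu^{\kappa\wb s+1})^{-1/D},\qquad t=a/(\nu+1),\qquad h=(a/c_1)^{1/\ell}.
\]
Use the cubes of $V(a\nu^{\wb s})$, whose side $b$ satisfies $b^s\asymp a\nu^{\wb s}$. Let $S$ be the sine wave of period two, so that $S$ is odd and $S(i+1/2)=(-1)^i$ for integers $i$. On cube $j$ put
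\[
v(\z)=t(\nu\lambda_j+1/2)\varphi_j(\z),\qquad
W_\z(x)=-v(\z)\psi(x/h)-c_1t^\ell S(x/t)\psi(x).
\]
The second term is a fixed ripple. The first term moves the crossing point to a crest of the ripple under one prior, and to a trough under the other.

Since $0\leq v\leq a=c_1h^\ell$, we have $\|W_\z\|_{\mH^1}+\|W_\z\|_{\mH^\ell}\lesssim c_1$. The equation
\begin{equation}\label{eq:root}
\tau=v+c_1t^\ell S(\tau/t)
\end{equation}
has a solution with $|\tau|\leq2a\leq h$. Both cutoffs equal one there, so this solution is the threshold. Equivalently, $\tau=t\chi(v/t)$, where $\chi$ is the inverse of $y\mapsto y-c_1t^{\ell-1}S(y)$. We have $\chi(0)=0$, and the derivatives of $\chi$ of each fixed positive order are bounded uniformly in $n$. By the chain rule, the derivatives of $\tau$ of order $i\leq\wb s$ are $O(t\nu^{\wb s}b^{-i})$. Interpolation gives $\|\tau\|_{\mH^s}\lesssim t\nu^{\wb s}b^{-s}\lesssim1/\nu$. Thus all these distributions lie in $\mS_\ell$. The same bound holds for $v$, so the densities are also bounded in $\mH^s$ as functions of $\z$.

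Lemma~\ref{lem:mix} applies with $\omega\asymp a^2h$, and $n\omega/k\asymp na^D\nu^{\kappa\wb s}=1/\nu$. Since $k\leq n$, the distance is $O(n/\sqrt{\nu!})=o(1)$.

By (\ref{eq:root}), $|\tau-v|\leq c_1t^\ell\leq c_1t$ everywhere. Where $\varphi_j=1$, the point $\tau/t$ is thus within $c_1$ of $\nu\lambda_j+1/2$, and so $(-1)^{\nu\lambda_j}(\tau-v)\geq0.9\,c_1t^\ell$. This set has volume at least $3/4$. Hence $\int(\tau-v)\geq0.4\,c_1t^\ell$ under the even prior, and $\int(\tau-v)\leq-0.4\,c_1t^\ell$ under the odd prior. The mean of $\int v$ is the same under both priors. So the prior means of $\theta_1$ differ by at least $0.8\,c_1t^\ell$.

The prior standard deviations are $O(a/\sqrt k)=n^{-(1+\kappa/2)/D+o(1)}$. This is $o(t^\ell)$, because $1+\kappa/2>\ell$. The reduction gives $\risk_n\gtrsim t^\ell\geq n^{-e_2}(\log n)^{-C}$. Together with the upper bounds, the three constructions prove the theorem.
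\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal} and Corollary~\ref{cor:trial}]
We work conditionally on $\mF$, on the event of Step 3 above. All bounds are uniform over this event and over $\mP$. Now $n\delta\epsilon^2=t_n^{-2-1/\ell}\to0$. By (\ref{eq:bias}) and (\ref{eq:variance}), the bias and the centered terms $T_i-ET_i$, $i\geq1$, are $o_p\{(n\delta)^{-1/2}\}$. Put $\zeta=\Psi-\{Y-\wb\mu(\Z)\}u_0(\Z)K_\delta(U)$. Then
\[
\PP_{J+4}\Psi+T_0=\PP_{J+4}\zeta+\sum_j\wh w_j\{y_j-\mu(\z_j)\},
\]
where $j$ runs over fold $J+3$. For $\z_j\in Q$,
\[
\wh w_j=\frac{k_0}{n'}\,\ph_Q(\z_j)\trans\G_Q^{-1}{\bf B}_Q,\qquad
{\bf B}_Q=\PP_{J+4}\{\ph_Q(\Z)u_0(\Z)K_\delta(U)\}.
\]
Let $w_j=E\wh w_j$. Since $u_0$ is bounded, $\|E{\bf B}_Q\|\lesssim1/k_0$, and so $|w_j|\lesssim1/n$. Moreover,
\begin{equation}\label{eq:w}
E\sum_j(\wh w_j-w_j)^2\lesssim\frac{k_0}n\sum_QE\|{\bf B}_Q-E{\bf B}_Q\|^2\lesssim\frac1{N_0\,n\delta}=o\Big(\frac1{n\delta}\Big).
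\end{equation}
The $\wh w_j$ are independent of the responses $y_j$. It follows that
\begin{equation}\label{eq:linear}
\wh\theta-\theta=(\PP_{J+4}\zeta-E\zeta)+\sum_jw_j\{y_j-\mu(\z_j)\}+o_p\{(n\delta)^{-1/2}\}.
\end{equation}
The leading part is a sum of independent centered terms, each of size $O\{1/(n\delta)\}$. Its variance is
\[
\sigma^2=\var(\zeta)/n'+\sum_jw_j^2\{1-\mu(\z_j)^2\}\lesssim(n\delta)^{-1}.
\]

We next bound $\sigma^2$ from below. Where $K_\delta(U)\neq0$ we have $|X|\leq2$, so both $p_\Z(X)$ and $\var(Y\mid X,\Z)$ are bounded away from zero. Hence
\[
\var(\zeta)\geq E\,\var(\zeta\mid X,\Z)\gtrsim\delta^{-1}\int u_0^2 .
\]
By (\ref{eq:mean}), $\int fu_0=\int\rho+O(1/\gamma)$, and $|\int\rho|\geq c_0$. So $\int u_0^2\geq c$, and
\[
\sigma\asymp(n\delta)^{-1/2}=n^{-e_1}t_n^{1/(2\ell)} .
\]
By the Berry--Esseen theorem, the leading part of (\ref{eq:linear}), divided by $\sigma$, is within $O\{(n\delta)^{-1/2}\}$ of the standard normal law in Kolmogorov distance.

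It remains to compare $\wh\sigma$ with $\sigma$. Let $\wh\zeta$ be $\zeta$ with $\wh\mu$ in place of $\wb\mu$. Then $E(\wh\zeta-\zeta)^2\lesssim r^2/\delta$ and $E\wh\zeta^4\lesssim\delta^{-3}$. By Chebyshev's inequality, the sample variance in (\ref{eq:se}) equals $\var(\zeta)+o_p(1/\delta)$. By (\ref{eq:w}) and Lemma~\ref{lem:pilot}, the second term in (\ref{eq:se}) equals $\sum_jw_j^2\{1-\mu(\z_j)^2\}+o_p\{1/(n\delta)\}$. Thus $\wh\sigma/\sigma\to1$ in probability, which proves the theorem.

For the corollary, condition on $\mF$ in both arms. The two expansions (\ref{eq:linear}) are then independent, with fixed variances. The same Berry--Esseen argument applies to their difference.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aronow and Lopatto(2026)]{aronow}
Aronow, P. M. and Lopatto, P. (2026), `Nearly-minimax variance estimation under rough random design', arXiv:2607.13170.

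\bibitem[Cai and Low(2011)]{cai}
Cai, T. T. and Low, M. G. (2011), `Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional', \emph{Annals of Statistics} \textbf{39}, 1012--1041.

\bibitem[Chen and Gao(2025)]{chen}
Chen, X. and Gao, W. Y. (2025), `Thin sets are not equally thin: minimax learning of submanifold integrals', arXiv:2507.12673.

\bibitem[Feng et al.(2024)]{feng24}
Feng, H., Duan, J., Ning, Y. and Zhao, J. (2024), `Test of significance for high-dimensional thresholds with application to individualized minimal clinically important difference', \emph{Journal of the American Statistical Association} \textbf{119}, 1396--1408.

\bibitem[Feng et al.(2022)]{feng22}
Feng, H., Ning, Y. and Zhao, J. (2022), `Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses', \emph{Annals of Statistics} \textbf{50}, 2284--2305.

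\bibitem[Giles(2008)]{giles}
Giles, M. B. (2008), `Multilevel Monte Carlo path simulation', \emph{Operations Research} \textbf{56}, 607--617.

\bibitem[Hackbusch(1985)]{hackbusch}
Hackbusch, W. (1985), \emph{Multi-Grid Methods and Applications}, Springer.

\bibitem[Hedayat et al.(2015)]{hedayat}
Hedayat, A. S., Wang, J. and Xu, T. (2015), `Minimum clinically important difference in medical studies', \emph{Biometrics} \textbf{71}, 33--41.

\bibitem[Horowitz(1992)]{horowitz92}
Horowitz, J. L. (1992), `A smoothed maximum score estimator for the binary response model', \emph{Econometrica} \textbf{60}, 505--531.

\bibitem[Horowitz(1993)]{horowitz93}
Horowitz, J. L. (1993), `Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions', \emph{Econometric Theory} \textbf{9}, 1--18.

\bibitem[Jaeschke et al.(1989)]{jaeschke}
Jaeschke, R., Singer, J. and Guyatt, G. H. (1989), `Measurement of health status: ascertaining the minimal clinically important difference', \emph{Controlled Clinical Trials} \textbf{10}, 407--415.

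\bibitem[Kim and Pollard(1990)]{kim}
Kim, J. and Pollard, D. (1990), `Cube root asymptotics', \emph{Annals of Statistics} \textbf{18}, 191--219.

\bibitem[Koltchinskii and Zhilova(2021)]{koltchinskii}
Koltchinskii, V. and Zhilova, M. (2021), `Efficient estimation of smooth functionals in Gaussian shift models', \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} \textbf{57}, 351--386.

\bibitem[Krief(2014)]{krief}
Krief, J. M. (2014), `An integrated kernel-weighted smoothed maximum score estimator for the partially linear binary response model', \emph{Econometric Theory} \textbf{30}, 647--675.

\bibitem[Lepski et al.(1999)]{lepski}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), `On estimation of the $L_r$ norm of a regression function', \emph{Probability Theory and Related Fields} \textbf{113}, 221--253.

\bibitem[Liu et al.(2017)]{liu17}
Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017), `Semiparametric efficient empirical higher order influence function estimators', arXiv:1705.07577.

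\bibitem[Liu et al.(2026)]{liu26}
Liu, N., Liu, Y., Sasaki, Y. and Wan, Y. (2026), `Root-$n$ asymptotically normal maximum score estimation', arXiv:2604.13399.

\bibitem[Munch and Gerds(2026)]{munch}
Munch, A. and Gerds, T. A. (2026), `Nonparametric inference for sublevel-set probabilities of conditional average treatment effect functions', arXiv:2605.15373.

\bibitem[Nemirovski(2000)]{nemirovski}
Nemirovski, A. (2000), `Topics in non-parametric statistics', in \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Mathematics 1738, Springer.

\bibitem[Newey and Robins(2018)]{newey}
Newey, W. K. and Robins, J. M. (2018), `Cross-fitting and fast remainder rates for semiparametric estimation', arXiv:1801.09138.

\bibitem[Qiao(2021)]{qiao}
Qiao, W. (2021), `Nonparametric estimation of surface integrals on level sets', \emph{Bernoulli} \textbf{27}, 155--191.

\bibitem[Robins et al.(2008)]{robins}
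Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008), `Higher order influence functions and minimax estimation of nonlinear functionals', in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, Institute of Mathematical Statistics, 335--421.

\bibitem[Xu et al.(2014)]{xu}
Xu, T., Wang, J. and Fang, Y. (2014), `A model-free estimation for the covariate-adjusted Youden index and its associated cut-point', \emph{Statistics in Medicine} \textbf{33}, 4963--4974.

\bibitem[Zhou et al.(2021)]{zhou}
Zhou, Z., Bisson, L. J. and Zhao, J. (2021), `A statistical inference framework for the minimal clinically important difference', arXiv:2108.11589.

\end{thebibliography}
\end{document}
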